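\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Cd}{\mathcal{C}_\delta}
\newcommand{\Qd}{\mathcal{Q}_\delta}
\newcommand{\Dd}{\mathcal{D}_\delta}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Po}{\ensuremath{(\mathrm{P}_o)}}
\newcommand{\Pm}{\ensuremath{(\mathrm{P}_m)}}
\newcommand{\PS}{\ensuremath{(\mathrm{P}_S)}}

\begin{document}

\title[Completion of copulas with given section]{The Dedekind--MacNeille completion of bivariate copulas with given track section}
\author{Claude}
\date{Autonomous unpublished manuscript}

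\begin{abstract}
Bivariate quasi-copulas form the Dedekind--MacNeille completion of bivariate copulas. We ask what becomes of this fact when the diagonal section, or a track section, is prescribed. The completion then consists of the quasi-copulas with that section which give nonnegative volume to every rectangle meeting the track, with a top element adjoined if there is no greatest copula with that section. These quasi-copulas are exactly the functions that are both pointwise suprema and pointwise infima of copulas with the given section. The suprema alone are characterized by a triangle inequality. In contrast, for a suitable diagonal section the infima cannot be characterized by conditions on a bounded number of points. The characterizations hold for values prescribed on any chain in the unit square, and an example shows that the rectangle conditions do not suffice for arbitrary sets.
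\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, partial knowledge about the dependence of two continuous random variables amounts to a set of copulas. The pointwise bounds of such a set are quasi-copulas. Nelsen and \'Ubeda-Flores \cite{NeUb} proved the converse: every quasi-copula is both a supremum and an infimum of copulas, and quasi-copulas form the Dedekind--MacNeille completion of copulas. This is a feature of dimension two (see \cite{OmSt3}), and all our copulas and quasi-copulas are bivariate. The discrete counterpart is due to Lascoux and Sch\"utzenberger \cite{LaSc}.

A much studied kind of partial knowledge is the diagonal section $\delta(t)=C(t,t)$. The least copula with a given diagonal section is the Bertino copula \cite{FrNe}. The exact upper bound was found by Kokol Bukov\v sek et al.\ \cite{KoMoSt}, and for tracks by Ouyang et al.\ \cite{OuSuZh}. It can be strictly smaller than the greatest quasi-copula with the same section \cite{NeQuRoUb}. Recently Omladi\v c and \v Skulj \cite{OmSk} began to treat these copulas as a partially ordered set. They described its maximal, or \emph{undominated}, elements in the diagonal case, and closed by asking about undominated quasi-copulas. The gap between the two upper bounds suggests a prior question, which to our knowledge has not been considered. Which quasi-copulas belong to this partially ordered set in the way that all quasi-copulas belong to the set of all copulas? In other words, what is its completion?

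The closest earlier results are the criteria of Omladi\v c and Stopar \cite{OmSt1,OmSt2}. They decide whether two quasi-copulas enclose a copula, and whether they are the exact bounds of the copulas they enclose. These criteria apply in our setting, but they range over all finite unions of rectangles and do not describe the completion.

We show that single rectangles suffice. Our main result is Theorem \ref{thm-main}. In the diagonal case it says that a quasi-copula $Q$ with diagonal section $\delta$ is both a supremum and an infimum of copulas with this section if and only if
\[
 (x-t)(y-t)\bigl(Q(x,y)+\delta(t)-Q(x,t)-Q(t,y)\bigr)\ge0
 \quad\text{for all }x,y,t\in[0,1],
\]
and that these quasi-copulas make up the completion, apart from a possible top element. Genest et al.\ \cite{GeQuRoSe} characterized quasi-copulas by the volumes of rectangles meeting the boundary of the square. So prescribing a section has the effect of adding the track to the boundary.

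The two halves of this statement behave differently. The suprema are characterized by the above inequality for $t$ between $x$ and $y$. One would expect the remaining values of $t$ to characterize the infima, but for a suitable $\delta$ no conditions on a bounded number of points can do so. We also prove that a family of copulas with a given track section has an upper bound with that section as soon as each pair in the family has one. This extends the theorem of \cite{OmSk} on mirror points from the diagonal to all tracks.

Section \ref{s-prlm} fixes the notation and provides our tools. Section \ref{s-sup} treats suprema and Section \ref{s-inf} infima. Section \ref{s-compl} contains the main result and its consequences.

\section{Preliminaries}\label{s-prlm}

We write $\I=[0,1]$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. Monotonicity is meant in the weak sense. Points are ordered coordinatewise, and suprema and infima of functions are pointwise.

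A rectangle $R=[x_1,x_2]\times[y_1,y_2]$ has the \emph{main corners} $(x_1,y_1)$, $(x_2,y_2)$ and the \emph{opposite corners} $(x_1,y_2)$, $(x_2,y_1)$. Its volume $V_Q(R)$ is the sum of the values of $Q$ at the main corners minus the sum at the opposite corners. A function is \emph{2-increasing} if all volumes are nonnegative. A \emph{quasi-copula} is a function on $\I^2$ that is increasing and 1-Lipschitz in each variable and lies between $W(x,y)=(x+y-1)^+$ and $M(x,y)=x\wedge y$. Thus
\begin{equation}\label{eq-lip}
 Q(x,y)\le Q(u,v)+(x-u)^++(y-v)^+ .
\end{equation}
A \emph{copula} is a 2-increasing function between $W$ and $M$. Copulas form a compact set of quasi-copulas in the uniform norm \cite{DuSe}.

Unless stated otherwise, $S\subseteq\I^2$ is a \emph{chain}, i.e., a totally ordered set, which contains $(0,0)$ and $(1,1)$. The function $\delta\colon S\to\I$ is the restriction of some quasi-copula. We denote by $\Qd$ and $\Cd$ the sets of quasi-copulas and of copulas that agree with $\delta$ on $S$. The main example of a chain is a \emph{track}, the graph of an increasing bijection $\varphi$ of $\I$. If $S$ is the diagonal, we write $\delta(t)$ for $\delta(t,t)$.

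The set $\Qd$ is closed under suprema and infima of nonempty families. The supremum of a nonempty subset of $\Cd$ will be called a \emph{$\delta$-supremum}, and its infimum a \emph{$\delta$-infimum}. We consider three conditions on $Q\in\Qd$:
\begin{itemize}
 \item[\Po] $V_Q(R)\ge0$ for every rectangle $R$ with an opposite corner in $S$;
 \item[\Pm] $V_Q(R)\ge0$ for every rectangle $R$ with a main corner in $S$;
 \item[\PS] $V_Q(R)\ge0$ for every rectangle $R$ that meets $S$.
\end{itemize}
Cutting a rectangle into four at a point of $S$ shows that \PS\ is the conjunction of \Po\ and \Pm. For $s=(a,b)$ put
\[
 Q_s(x,y)=Q(x,b)+Q(a,y)-Q(a,b).
\]
Then \Po\ says that $Q(x,y)\le Q_s(x,y)$ whenever $s\in S$ and $(x-a)(y-b)\le0$. Condition \Pm\ is the reverse inequality for $(x-a)(y-b)\ge0$.

\begin{lemma}\label{lem-closed}
Within $\Qd$, condition \Po\ is preserved by suprema and condition \Pm\ by infima.
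\end{lemma}

\begin{proof}
Let $Q=\sup_iQ^i$ with each $Q^i$ satisfying \Po, and let $s\in S$. Since $Q^i(s)=Q(s)$, we have $Q^i_s\le Q_s$. So $Q^i\le Q_s$ where $(x-a)(y-b)\le0$, and the same holds for $Q$. For infima, reverse the inequalities.
\end{proof}

A function $\kappa(x,y)=\psi(x)+\eta(y)$ is called \emph{additive}. It is \emph{admissible} if $\psi$ and $\eta$ are increasing and 1-Lipschitz. All our copulas will come from the next lemma. Part (b) for a family $\{x,\kappa,y\}$ is the mechanism behind the copulas of \cite{KoMoSt,OmSk}.

\begin{lemma}\label{lem-family}
Let $\Lambda$ be a nonempty bounded family of additive functions.
\begin{enumerate}[(a)]
 \item If any two members, taken in a suitable order, have a difference that is increasing in both variables, then $\sup\Lambda$ is 2-increasing.
 \item If any two members, taken in a suitable order, have a difference that is increasing in $x$ and decreasing in $y$, then $\inf\Lambda$ is 2-increasing.
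\end{enumerate}
\end{lemma}

\begin{proof}
Take a rectangle with main corners $q_1\le q_2$ and opposite corners $r,r'$, and let $\lambda,\lambda'\in\Lambda$. Exchanging $(\lambda,r)$ and $(\lambda',r')$ if necessary, assume that $D=\lambda'-\lambda$ is increasing. Then
\[
 \lambda(r)+\lambda'(r')=\lambda(q_1)+\lambda(q_2)+D(r')\le\lambda(q_1)+\lambda'(q_2).
\]
Taking suprema gives (a). For (b), apply (a) to the functions $-\lambda(x,1-y)$.
\end{proof}

For instance, the function $\sup_{(a,b)\in S}\{\delta(a,b)-(a-x)^+-(b-y)^+\}$ is a copula, and by \eqref{eq-lip} it is the least element of $\Qd$. This is Tankov's extension \cite{Tank} of the Bertino copula. In particular, $\Cd$ has a least element.

Let $X,Y\subset\I$ be finite sets containing $0$ and $1$. A \emph{staircase} in the grid $X\times Y$ is a sequence of grid points from $(0,0)$ to $(1,1)$ in which each \emph{step} goes to the next grid point on the right or above.

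\begin{lemma}\label{lem-stair}
Let $Q$ be a quasi-copula and $\Gamma$ a staircase in $X\times Y$. There is an admissible $\kappa$ on $\I^2$ such that $\kappa=Q$ on $\Gamma$ and, on every rectangle with corners in the grid, $\kappa-Q$ attains its minimum at a grid point.
\end{lemma}

\begin{proof}
Put $\psi(0)=\eta(0)=0$. Let the increments of $\psi$ on $X$ be those of $Q$ along the horizontal steps, and the increments of $\eta$ on $Y$ those along the vertical steps. Between consecutive points $u<u'$ of $X$ set $\psi(x)=(\psi(u)+x-u)\wedge\psi(u')$, and extend $\eta$ in the same way. Then $\kappa$ is admissible and equals $Q$ on $\Gamma$. For each $(x,y)$ there is a grid point $(u,v)$, obtained by rounding each coordinate up or down, with $\kappa(x,y)=\kappa(u,v)+(x-u)^++(y-v)^+$. By \eqref{eq-lip}, $(\kappa-Q)(x,y)\ge(\kappa-Q)(u,v)$.
\end{proof}

Finally, fix a point $p=(x_0,y_0)$. A chain cannot have points both strictly northwest and strictly southeast of $p$. So, after exchanging the two variables if necessary, we may assume that
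\begin{equation}\label{eq-norm}
 (a,b)\in S\ \text{ and }\ a<x_0\quad\Longrightarrow\quad b\le y_0 .
\end{equation}

\section{Suprema of copulas with a given section}\label{s-sup}

\begin{theorem}\label{thm-sup}
Let $S$ be a chain and $Q\in\Qd$. The following are equivalent:
\begin{enumerate}[(a)]
 \item $Q$ is a $\delta$-supremum.
 \item $Q$ satisfies \Po.
 \item For every $p\in\I^2$ there is $C\in\Cd$ with $C\le Q$ and $C(p)=Q(p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Lemma \ref{lem-closed}. Assume (b), and let $p=(x_0,y_0)$ satisfy \eqref{eq-norm}. Put
\[
 b_*=\sup\{b\mid(a,b)\in S,\ a<x_0\},\qquad s_*=(x_0,b_*),
\]
with $\sup\emptyset=0$. Then $b_*\le y_0$, and $S\cup\{s_*\}$ is a chain. Write $f(y)=Q(x_0,y)$. For $s=(a,b)$ in this chain define
\[
 \lambda_s(x,y)=Q(s)-(a-x)^+-(b-y)^++e_s\,(f(y)-f(b))^+,
\]
where $e_s=1$ if $a\ge x_0$ and $e_s=0$ otherwise. Let $C=\sup_s\lambda_s$.

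We first show that $\lambda_s\le Q$. If $e_s=0$ or $y\le b$, this is \eqref{eq-lip}. Otherwise the rectangle $[x_0,a]\times[b,y]$ has nonnegative volume, by \Po\ if $s\in S$ and trivially if $s=s_*$. Hence
\[
 Q(x,y)\ge Q(a,y)-(a-x)^+\ge Q(s)+f(y)-f(b)-(a-x)^+=\lambda_s(x,y).
\]

Almost everywhere, $\partial_x\lambda_s$ equals $1$ for $x<a$ and $0$ for $x>a$, while $\partial_y\lambda_s$ equals $1$ for $y<b$ and $e_sf'(y)$ for $y>b$. Since $0\le f'\le1$, both derivatives increase with $s$. So $C$ is 2-increasing by Lemma \ref{lem-family}(a). From $\lambda_{(0,0)}\ge0$ and $\lambda_{(1,1)}=x+y-1$ we get $W\le C\le Q$, so $C$ is a copula. Finally, $\lambda_s(s)=Q(s)$ and $\lambda_{s_*}(p)=f(y_0)=Q(p)$, so $C=Q$ on $S\cup\{p\}$.
\end{proof}

\begin{corollary}
Let $S$ be the diagonal. Then $Q\in\Qd$ is a $\delta$-supremum if and only if the function $c(x,y)=\frac12(\delta(x)+\delta(y))-Q(x,y)$ satisfies $c(x,y)\le c(x,t)+c(t,y)$ whenever $t$ lies between $x$ and $y$.
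\end{corollary}

\section{Infima of copulas with a given section}\label{s-inf}

We call an admissible function $\kappa$ a \emph{majorant} of $Q\in\Qd$ if $\kappa\ge Q$ with equality on $S$. For $p=(x_0,y_0)$ write
\[
 \mathrm{NW}(p)=[0,x_0]\times[y_0,1],\qquad \mathrm{SE}(p)=[x_0,1]\times[0,y_0].
\]
A majorant is \emph{adapted to $p$} if the restriction of $\kappa-Q$ to at least one of these two rectangles attains its minimum at $p$. For a copula, such a majorant is supplied by two of the canonical functions of \cite[Section 3]{OmSk}. We repeat their construction for chains.

\begin{proposition}\label{prop-canon}
Every $C\in\Cd$ has a majorant that is adapted to all points.
\end{proposition}

\begin{proof}
Let $P$ be the probability measure of $C$. Put $h(u)=\sup\{b\mid(a,b)\in S,\ a\le u\}$ and $L=\{(u,v)\mid v\le h(u)\}$. The functions
\[
 \psi(x)=P(L\cap\{u\le x\}),\qquad\eta(y)=P(L^c\cap\{v\le y\})
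\]
define an admissible $\kappa$, and $\kappa-C=g_1+g_2$, where
\[
 g_1(x,y)=P(L\cap\{u\le x,\,v>y\}),\quad g_2(x,y)=P(L^c\cap\{u>x,\,v\le y\}).
\]
If $(a,b)\in S$, then $h(u)\le b$ for $u<a$ and $h(u)\ge b$ for $u>a$. Vertical lines are null sets, so $g_1$ and $g_2$ vanish on $S$. If $h(x_0)\le y_0$, then $g_1(p)=0$, and $g_2\ge g_2(p)$ on $\mathrm{NW}(p)$. Otherwise $g_2(p)=0$, and $g_1\ge g_1(p)$ on $\mathrm{SE}(p)$.
\end{proof}

\begin{theorem}\label{thm-inf}
Let $S$ be a chain, $Q\in\Qd$ and $p\in\I^2$. The following are equivalent:
\begin{enumerate}[(a)]
 \item There is $C\in\Cd$ with $C\ge Q$ and $C(p)=Q(p)$.
 \item $Q$ has a majorant adapted to $p$.
\end{enumerate}
Moreover, $Q$ is a $\delta$-infimum if and only if these conditions hold for every $p$.
\end{theorem}

\begin{proof}
Given (a), take the majorant $\kappa$ of $C$ from Proposition \ref{prop-canon}. Then (b) follows from $\kappa-Q=(\kappa-C)+(C-Q)$.

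Given (b), we may assume by symmetry that $g=\kappa-Q$ satisfies $g\ge g(p)$ on $\mathrm{NW}(p)$. Define the additive function
\[
 \kappa_p(x,y)=\kappa(x\wedge x_0,\,y\vee y_0)-g(p)+(x-x_0)^+ .
\]
Then $\kappa_p(p)=Q(p)$ and
\[
 \kappa_p(x,y)\ge Q(x\wedge x_0,\,y\vee y_0)+(x-x_0)^+\ge Q(x,y).
\]
Along the list $x,\kappa_p,\kappa,y$ the derivative in $x$ decreases and the derivative in $y$ increases. By Lemma \ref{lem-family}(b), $C=\min\{x,\kappa_p,\kappa,y\}$ is 2-increasing. It lies between $Q$ and $M$ and equals $Q$ on $S\cup\{p\}$, which proves (a).

The last assertion holds because $\{C\in\Cd\mid C\ge Q\}$ is compact.
\end{proof}

Every $\delta$-infimum satisfies \Pm\ by Lemma \ref{lem-closed}. Each instance of \Pm\ involves at most three points outside $S$, so the case $n=3$ of the next theorem shows that the converse fails.

\begin{theorem}\label{thm-nofinite}
Let $S$ be the diagonal and $\delta(t)=\max\{0,t-\frac13,2t-1\}$. For every $n\ge1$ there is $Q\in\Qd$ that is not a $\delta$-infimum, although on any $n$ points of $\I^2$ it agrees with some $\delta$-infimum.
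\end{theorem}

\begin{proof}
Let $d(x,y)$ be half the length of the part of $[\frac13,\frac23]$ lying between $x$ and $y$. Call a function $\theta$ on $\I$ \emph{short} if $|\theta(x)-\theta(y)|\le d(x,y)$. In that case $\delta/2\pm\theta$ are increasing and 1-Lipschitz. Put $N=n+1$ and choose \emph{nodes}
\[
 \tfrac13<u_0<t_0<t_1<u_1<\dots<u_{N-1}<t_2<u_N<\tfrac23 .
\]
Choose $\varepsilon>0$ so that distinct nodes have $d$-distance at least $3\varepsilon$. We say that $x$ is \emph{near} a node $v$ if $d(x,v)<\varepsilon$, and apply this word to pairs coordinatewise. The points near the various nodes form disjoint intervals.

Let $\kappa_0(x,y)=\frac12(\delta(x)+\delta(y))$. For a set $F$ of ordered pairs of nodes put
\[
 c_F(x,y)=\min\Bigl\{\varepsilon,\ d(x,y),\ \min_{(v,w)\in F}\bigl(d(x,v)+d(w,y)\bigr)\Bigr\}
\]
and $Q_F=M\wedge(\kappa_0-c_F)$. A pair in $F$ affects $c_F$ only at the points near it. Since $c_F$ is short in each variable, $\kappa_0-c_F$ is increasing and 1-Lipschitz in each variable. It equals $\delta$ on the diagonal, so it is at least $W$. Thus $Q_F\in\Qd$. On $[\frac13,\frac23]^2$ we have $\kappa_0\le M$, and so $Q_F=\kappa_0-c_F$ there. We take $Q=Q_E$, where
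\[
 E=\{(u_i,u_j)\mid i<j\}\cup\{(u_k,u_{k-1})\mid1\le k\le N\}\cup\{(t_0,t_1),(t_1,t_2)\}.
\]

Any majorant of $Q$ has the form
\begin{equation}\label{eq-theta}
 \kappa(x,y)=\kappa_0(x,y)+\theta(x)-\theta(y).
\end{equation}
Since $c_E$ vanishes on $E$, we have $\theta(v)\ge\theta(w)$ for $(v,w)\in E$. Hence $\theta(u_0)=\dots=\theta(u_N)$ and $\theta(t_0)\ge\theta(t_2)$. So $\kappa-Q$ is at least $\varepsilon$ at $p=(t_0,t_2)$, while it vanishes at $(u_0,u_N)\in\mathrm{NW}(p)$ and at $(t_1,t_1)\in\mathrm{SE}(p)$. By Theorem \ref{thm-inf}, $Q$ is not a $\delta$-infimum.

Given $n$ points, choose $k$ so that none of them is near $(u_k,u_{k-1})$, and let $F=E\setminus\{(u_k,u_{k-1})\}$. Then $Q_F=Q$ at the given points. It remains to prove that $Q_F$ is a $\delta$-infimum.

Fix $p=(x_0,y_0)$. Let $O=\mathrm{NW}(p)$ if $x_0\le y_0$, and $O=\mathrm{SE}(p)$ otherwise. Suppose that
\begin{equation}\label{eq-good}
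 \theta\colon\I\to[0,\varepsilon]\text{ is short, and }\theta(w)\le\theta(v)\text{ for all }(v,w)\in F.
\end{equation}
Then $g(x,y)=c_F(x,y)+\theta(x)-\theta(y)$ is nonnegative, so \eqref{eq-theta} defines a majorant of $Q_F$. We have $\kappa-Q_F=(\kappa-M)\vee g$, and $\kappa-M$ attains its minimum over $O$ at $p$ because $\kappa$ is admissible. So it suffices to find $\theta$ satisfying \eqref{eq-good} with $g\ge g(p)$ on $O$.

\smallskip
\noindent\textbf{Case 1: $p$ is near $(u_i,u_j)$ with $i\ge j+2$.} On $O$ we have $d(x,y)\ge\varepsilon$, and no point of $O$ is near a pair in $F$. So $c_F=\varepsilon$ on $O$, and $\theta=0$ works.

\smallskip
\noindent\textbf{Case 2: $p$ is near $(t_0,t_2)$.} Take $\theta(x)=\max_{i<k}(\varepsilon-d(x,u_i))^+$. It satisfies \eqref{eq-good}, because no pair in $F$ leads into $\{u_0,\dots,u_{k-1}\}$ from outside. On $O$ we have $\theta(y)=0$ and $d(x,y)\ge\varepsilon$, and the only pair in $F$ that matters there is $(u_0,u_N)$. Therefore
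\[
 g(x,y)\ge\bigl(\varepsilon\wedge d(x,u_0)\bigr)+(\varepsilon-d(x,u_0))^+=\varepsilon=g(p)\quad\text{on }O.
\]

\smallskip
\noindent\textbf{Case 3: all other $p$.} Let $F^*$ be the transitive closure of $F$, and take $\theta(y)=c_{F^*}(x_0,y)$. Let $(v,w)\in F$. If $\theta(v)<\varepsilon$, then $\theta(v)=d(x_0,v')$ with $v'=v$ or $(v',v)\in F^*$. In both cases $(v',w)\in F^*$, so $\theta(w)\le\theta(v)$. Thus \eqref{eq-good} holds. Each pair in $F^*\setminus F$ either appears in Cases 1 and 2 or has the form $(v,v)$, and pairs of the latter form have no effect on $c_{F^*}$. Hence $\theta(y_0)=c_F(p)$. As $\theta(x_0)=0$, we get $g(p)=0$.
\end{proof}

\section{The completion of copulas with a given section}\label{s-compl}

Let $\Dd$ be the set of all $Q\in\Qd$ that satisfy \PS. We first show that the difficulty met in Theorem \ref{thm-nofinite} disappears in the presence of \Po.

\begin{proposition}\label{prop-above}
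Every $Q\in\Dd$ is a $\delta$-infimum.
\end{proposition}

\begin{proof}
Fix $p=(x_0,y_0)$ and assume \eqref{eq-norm}. We need a copula $C\ge Q$ that equals $Q$ on $S\cup\{p\}$. By compactness it is enough to do this for finite subchains. So let $S$ consist of the points $s_i=(a_i,b_i)$, $0\le i\le m$, in increasing order.

Let $X$ and $Y$ be the sets of first and second coordinates of the points of $S\cup\{p\}$. Put $z_i=x_0$ if $a_i<x_0<a_{i+1}$, and $z_i=a_{i+1}$ otherwise. Let $\Gamma$ be the staircase in $X\times Y$ that follows the route
\[
 s_i\ \to\ (z_i,b_i)\ \to\ (z_i,b_{i+1})\ \to\ s_{i+1},\qquad 0\le i<m.
\]
Take $\kappa$ from Lemma \ref{lem-stair} and put $g=\kappa-Q$. We show that $\kappa$ is a majorant adapted to $p$, so that Theorem \ref{thm-inf} applies. By the lemma, only grid points need to be checked.

The only element of $X$ that can lie strictly between $a_i$ and $a_{i+1}$ is $x_0$. So every horizontal step has an endpoint in $S$. For a step from $(u,b)$ to $(u',b)$, condition \PS\ gives
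\[
 g(u,y)-g(u',y)=
 \begin{cases}
  V_Q([u,u']\times[b,y])\ge0,& y\ge b,\\
  -V_Q([u,u']\times[y,b])\le0,& y\le b.
 \end{cases}
\]
For $y\in Y$ choose $(z,y)\in\Gamma$. The horizontal steps to the left of $z$ have height at most $y$, and those to the right have height at least $y$. Hence on $X$ the function $g(\cdot,y)$ decreases up to $z$, where it vanishes, and increases afterwards. So $g\ge0$ and $\kappa$ is a majorant. If $p\in\Gamma$, then $g(p)=0$ and we are done.

Suppose that $p\notin\Gamma$. The first point of $\Gamma$ on the line $x=x_0$ is either the origin or the end of a horizontal step that starts in $S$. By \eqref{eq-norm} its height is at most $y_0$. Since $\Gamma$ misses $p$, all its points of height at least $y_0$ lie strictly to the right of $x_0$. Consider a vertical step from $(z,v)$ to $(z,v')$ with $v\ge y_0$. It lies between some $s_i$ and $s_{i+1}$. As $z\ne x_0$ and $v'\ne y_0$, it ends at $s_{i+1}$. Therefore
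\[
 g(x_0,v')-g(x_0,v)=V_Q([x_0,z]\times[v,v'])\ge0 .
\]
For every grid point $(x,y)\in\mathrm{NW}(p)$ we now have $g(x,y)\ge g(x_0,y)\ge g(p)$.
\end{proof}

Next we show that $\Dd$ is large enough to separate a family of copulas from its upper bounds.

\begin{proposition}\label{prop-between}
Let $\A,\B\subseteq\Cd$ be nonempty, with $C\le C'$ for all $C\in\A$ and $C'\in\B$. Then there is $U\in\Dd$ with $C\le U\le C'$ for all such $C$ and $C'$.
\end{proposition}

\begin{proof}
Let $\mathcal U$ be the set of upper bounds of $\A$ in $\Qd$ that satisfy \Pm. It contains $\B$, and by Lemma \ref{lem-closed} it has a least element $U$. We must show that $U$ satisfies \Po. Fix $s=(a,b)\in S$. By symmetry it suffices to prove $U\le U_s$ on $\mathrm{NW}(s)$.

Define $U'=U\wedge U_s$ on $\mathrm{NW}(s)$ and $U'=U$ elsewhere. Since $U_s=U$ on the lines $x=a$ and $y=b$, the function $U'$ is increasing and 1-Lipschitz in each variable. For $C\in\A$ we have $C\le C_s\le U_s$ on $\mathrm{NW}(s)$, so $C\le U'\le U$. Thus $U'$ is an upper bound of $\A$ in $\Qd$.

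We claim that $U'$ satisfies \Pm. Let $R=[x_1,x_2]\times[y_1,y_2]$ have main corners $t\in S$ and $q$. If $U'(q)=U(q)$, then $V_{U'}(R)\ge V_U(R)\ge0$. Otherwise $q$ lies strictly northwest of $s$ and $U'(q)=U_s(q)$. In that case $(x_1,y_2)\in\mathrm{NW}(s)$ as well, so $U'(x_1,y_2)\le U_s(x_1,y_2)$.

If $t=(x_1,y_1)$, then $x_1<a$. Hence $y_1\le b$, since $S$ is a chain, and
\begin{align*}
 V_{U'}(R)&\ge U_s(x_2,y_2)-U_s(x_1,y_2)-U(x_2,y_1)+U(t)\\
 &=V_U([x_1,x_2]\times[y_1,b])\ge0 .
\end{align*}
If $t=(x_2,y_2)$, then $y_2>b$. Hence $x_2\ge a$, and
\begin{align*}
 V_{U'}(R)&\ge U_s(x_1,y_1)-U_s(x_1,y_2)-U(x_2,y_1)+U(t)\\
 &=V_U([a,x_2]\times[y_1,y_2])\ge0 .
\end{align*}
In both cases the last rectangle has $t$ as a main corner. This proves the claim. So $U'\in\mathcal U$, which forces $U'=U$.
\end{proof}

Recall that a \emph{cut} of $\Cd$ is a pair $(\A,\B)$ of subsets such that $\B$ is the set of upper bounds of $\A$ and $\A$ is the set of lower bounds of $\B$. The \emph{Dedekind--MacNeille completion} is the complete lattice of cuts, ordered by inclusion of their first components. We can now give the main result.

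\begin{theorem}\label{thm-main}
Let $S$ be a chain.
\begin{enumerate}[(a)]
 \item A quasi-copula $Q\in\Qd$ is both a $\delta$-supremum and a $\delta$-infimum if and only if $V_Q(R)\ge0$ for every rectangle $R$ meeting $S$, i.e., $Q\in\Dd$.
 \item If $\Cd$ has a greatest element, its Dedekind--MacNeille completion is $\Dd$ with the pointwise order. Otherwise it is $\Dd$ with a top element adjoined.
 \item The undominated elements of $\Dd$ are exactly the undominated copulas of $\Cd$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Lemma \ref{lem-closed}, Theorem \ref{thm-sup} and Proposition \ref{prop-above}.

For $Q\in\Dd$ let $\A_Q$ and $\B_Q$ be the sets of members of $\Cd$ below and above $Q$. By (a), both are nonempty and $\sup\A_Q=Q=\inf\B_Q$. Hence $(\A_Q,\B_Q)$ is a cut, and $Q\le Q'$ if and only if $\A_Q\subseteq\A_{Q'}$.

Conversely, let $(\A,\B)$ be a cut. The set $\A$ contains the least element of $\Cd$. If $\B\ne\emptyset$, Proposition \ref{prop-between} gives $U\in\Dd$ with $\A\subseteq\A_U$ and $\B\subseteq\B_U$. Every member of $\A_U$ is a lower bound of $\B$, so $\A=\A_U$. The only remaining candidate is $(\Cd,\emptyset)$, which is a cut exactly when $\Cd$ has no greatest element. This proves (b).

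Part (c) holds because every element of $\Dd$ lies below a member of $\Cd$.
\end{proof}

For $S=\{(0,0),(1,1)\}$ every quasi-copula satisfies \PS, and we recover the theorem of \cite{NeUb}. For the diagonal, the first alternative in (b) occurs exactly when $\delta'\in\{0,2\}$ almost everywhere on $\{t\mid\delta(t)<t\}$, by \cite[Theorem 20]{NeQuRoUb} and \cite[Theorem 3.8]{KoMoSt}.

\begin{example}
For the diagonal section $\delta(t)=t^2$ both inclusions $\Cd\subset\Dd\subset\Qd$ are strict. The function $\sup\Cd$ is not in $\Dd$, since otherwise it would be a greatest element of $\Cd$.

For the other inclusion, take a smooth $\beta$ whose support has distance at least $r>0$, in the maximum norm, from the diagonal and from the boundary. Choose it with first partial derivatives bounded by $r/2$ in absolute value and with $\partial_x\partial_y\beta<-1$ somewhere. A rectangle with sides $w\le h$ that meets the support, and also the diagonal or the boundary, has $h\ge r$. Its $\beta$-volume is therefore at least $-rw\ge-wh$. So $xy+\beta(x,y)$ belongs to $\Dd$ and is not a copula.
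\end{example}

The theorem also locates the splices discussed at the end of \cite{OmSk}. Let $S$ be a track, and let $Q\in\Qd$ agree with one member of $\Cd$ above $S$ and with another below $S$. A rectangle that misses $S$, or has an opposite corner on $S$, lies on one side of it. Hence $Q$ is always a $\delta$-supremum, and it is a $\delta$-infimum only if it is a copula.

We next determine which families have an upper bound in $\Cd$, that is, have their join in $\Dd$. For $s=(a,b)$ and $s'=(a',b')$ in $S$ we call $(a,b')$ and $(a',b)$ \emph{mirror points}. For a track these are the pairs $(x,y)$ and $(\varphi^{-1}(y),\varphi(x))$.

\begin{theorem}\label{thm-pairs}
Let $S$ be a chain and $\emptyset\ne\A\subseteq\Cd$. The following are equivalent:
\begin{enumerate}[(a)]
 \item $\A$ has an upper bound in $\Cd$.
 \item Any two members of $\A$ have a common upper bound in $\Cd$.
 \item $C(a,b')+C'(a',b)\le\delta(a,b)+\delta(a',b')$ for all $C,C'\in\A$ and all $(a,b),(a',b')\in S$.
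\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Also (b) implies (c), because the common upper bound is 2-increasing. Assume (c), and let $L=\sup\A$. By compactness we may again suppose that $S$ is a finite chain of points $s_i=(a_i,b_i)$. Apply Lemma \ref{lem-stair} to $L$ and the staircase $s_i\to(a_{i+1},b_i)\to s_{i+1}$, and put $g_{ij}=(\kappa-L)(a_i,b_j)$. Then $g_{ii}=g_{i+1,i}=0$, and by (c)
\[
 g_{i,i+1}=V_L([a_i,a_{i+1}]\times[b_i,b_{i+1}])\ge0 .
\]
Since $L$ satisfies \Po, we have $g_{ik}\ge g_{ij}+g_{jk}$ for $j$ between $i$ and $k$. By induction on $|i-k|$, all $g_{ik}$ are nonnegative. So $\kappa$ is a majorant of $L$, trivially adapted to $(0,0)$, and Theorem \ref{thm-inf} gives (a).
\end{proof}

For the diagonal, the following corollary is the main result of \cite{OmSk}.

\begin{corollary}
Let $S$ be a chain, and let $C_1\ne C_2$ be undominated in $\Cd$. Then there are mirror points $q,q'$ with $C_1(q)>C_2(q)$ and $C_1(q')<C_2(q')$.
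\end{corollary}

\begin{proof}
The two copulas have no common upper bound in $\Cd$, so condition (c) of Theorem \ref{thm-pairs} fails. It cannot fail with $C=C'$. Hence there are $s,s'\in S$ whose mirror points satisfy
\[
 C_1(q)+C_2(q')>\delta(s)+\delta(s')\ge C_i(q)+C_i(q'),\qquad i=1,2.\qedhere
\]
\end{proof}

We end by showing that Theorems \ref{thm-sup} and \ref{thm-main}(a) do not extend to arbitrary sets $S$.

\begin{example}
Consider the matrices
\[
 A=\begin{pmatrix}
 6&6&6&1&-1\\ 6&0&-1&0&1\\ 6&-1&6&-1&6\\ 1&0&-1&1&6\\ -1&1&6&6&6
 \end{pmatrix},\qquad
 F=\begin{pmatrix}
 0&0&0&1&1\\ 0&1&1&2&1\\ 0&1&0&1&0\\ 1&2&1&1&0\\ 1&1&0&0&0
 \end{pmatrix}.
\]
Surround $A$ by a frame of sixes, and let $T$ be the sum of the resulting $7\times7$ array. Divide $\I^2$ into cells, positioned as displayed, with widths and heights proportional to the column and row sums. Spread each entry, divided by $T$, uniformly over its cell, and let $Q$ be the distribution function of this signed measure. Label the grid vertices of the inner block by $v_{ij}$, $0\le i,j\le5$, with $i$ counted from the left and $j$ from the bottom. Let
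\[
 S=\{v_{20},v_{41},v_{53}\}\cup\{v_{02},v_{35}\},\qquad\delta=Q|_S,\qquad p=v_{14}.
\]
This set $S$ is a union of two chains.

A rectangular block of cells that contains a $6$ has nonnegative sum. A block without a $6$ contains at most one negative entry. All cells adjacent to a point of $S$ have entries at least $1$. It follows, by bilinear interpolation, that every rectangle meeting $S$ or the boundary has nonnegative volume. So $Q$ is a quasi-copula satisfying \PS. The set $\Cd$ is nonempty: raising $Q$ by $1/T$ at $v_{00},v_{23},v_{32},v_{55}$ and lowering it by $1/T$ at $p$ makes all cell masses nonnegative.

For a function $G$, the sum of the volumes of the inner cells with weights $F$ equals
\[
 \Phi(G)=\sum_{v\in\{v_{00},v_{11},v_{23},v_{32},v_{44},v_{55}\}}G(v)-\sum_{s\in S}G(s)-G(p).
\]
If $C\in\Cd$ and $C\le Q$, then $0\le\Phi(C)\le\Phi(Q)+Q(p)-C(p)$. Since $\Phi(Q)=-1/T$, we get $C(p)\le Q(p)-1/T$. Hence $Q$ is not a $\delta$-supremum.
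\end{example}

We do not know whether, for an arbitrary set $S$, every cut $(\A,\B)$ of $\Cd$ with nonempty components still satisfies $\sup\A=\inf\B$.

\end{document}
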